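# A JACOBIAN-FREE PROOF OF DEFORMATION STABILITY FOR DEEP CONVOLUTIONAL NEURAL NETWORKS ON SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koller, Großmann, Mönich, and Boche bounded the change in the features of a deep convolutional neural network (DCNN) when a Sobolev input is deformed. We give a short, self-contained proof of their bound, with the same constant. A single Gaussian smoothing both justifies the calculus and replaces the nonlinear change of variables, so that no Jacobian determinant appears. The proof covers all inputs in $H^1(\mathbb R^d)$ and all bounded $\frac12$-Lipschitz deformations. The original statement measures the derivative of the deformation entrywise. We also settle this literal version: it is true for $d\le2$ and false for $d\ge3$.

***Index Terms***— Deep convolutional neural networks, deformation stability, Sobolev space, Gaussian smoothing

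## 1. INTRODUCTION

A feature extractor used for classification should respond only mildly when a signal $f$ is warped into $\mathrm T_\tau f:=f(\cdot-\tau(\cdot))$ by a small displacement field $\tau$. For DCNNs, the mathematical study of this property began with [1] and [2]. The main result of [3], Theorem 5 there, is the estimate

$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_\tau f-\mathrm S[\mathcal P]f)\le\sqrt{2^d}\,\|\tau\|_\infty\|\nabla f\|_2\tag{1}$$

for $f\in H^2(\mathbb R^d)$ and differentiable $\tau$ whose derivative has norm at most $1/2$. The left-hand side is the distance between the two feature vectors (cf. Section 2).

The proof in [3] integrates $\nabla f$ along segments. Besides the nonexpansiveness of the network, it quotes the inequality

$$\|\mathrm T_\tau g\|_2\le\sqrt{2^d}\,\|g\|_2,\qquad g\in L^2(\mathbb R^d).\tag{2}$$

The usual derivation of (2) needs the injectivity of $x\mapsto x-\tau(x)$, a lower bound on its Jacobian determinant, and the transformation formula for multiple integrals. Integrating the gradient of a nonsmooth $f$ along segments needs a separate approximation argument.

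We observe that the approximation argument can do the whole job. Once $f$ is convolved with a Gaussian, the deformation acts only on that Gaussian. A deformed Gaussian lies pointwise below one of twice the width and the same height, and the latter has mass $2^d$. This proves (1) without (2).

The choice of matrix norm needs care. In [3] it is the largest absolute entry, but with that choice (2) fails for $d\ge2$. The condition that yields (2) is that $\tau$ be $\frac12$-Lipschitz, which is the bound $1/2$ in the operator norm. Section 3 proves (1) under this condition for every $d$. Section 5 proves the entrywise statement in every dimension in which it is true.

### 1.1. Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $x\cdot y:=\sum_ix_iy_i$, and $\star$ for convolution. The space $H^k(\mathbb R^d)$ consists of the complex functions whose weak derivatives of order at most $k$ lie in $L^2(\mathbb R^d)$. For $\tau:\mathbb R^d\to\mathbb R^d$, let $\|\tau\|_\infty:=\sup_x|\tau(x)|$. We only consider bounded $\tau$, since otherwise (1) says nothing.

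For $r>0$, set

$$\gamma_r(x):=r^{-d}e^{-\pi|x|^2/r^2},\qquad f_r:=f\star\gamma_r.$$

The function $\gamma_r$ has integral $1$. We use the following standard facts. If $f\in L^2(\mathbb R^d)$, then $f_r$ is smooth, lies in $H^1(\mathbb R^d)$, and tends to $f$ in $L^2(\mathbb R^d)$ as $r\to0$. If $f\in H^1(\mathbb R^d)$, then $\nabla f_r=(\nabla f)\star\gamma_r$.

## 2. THE NETWORK ARCHITECTURE

We work with the network of [2] in the form used in [3].

**Definition 1** (Admissible semi-discrete frame). *A countable family $\{h_{\rm out}\}\cup\{h_\lambda\}_{\lambda\in\Lambda}$ in $L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is an admissible semi-discrete frame if, for some $A>0$ and every $f\in L^2(\mathbb R^d)$,*

$$A\|f\|_2^2\le\|f\star h_{\rm out}\|_2^2+\sum_{\lambda\in\Lambda}\|f\star h_\lambda\|_2^2\le\|f\|_2^2.\tag{3}$$

Let $\mathcal P$ be the set of finite sequences $p$ of indices from $\Lambda$, and let $|p|$ be the length of $p$. The features of $f$ are given recursively by

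$$\mathrm S[\emptyset]f:=f\star h_{\rm out},\qquad \mathrm S[(\lambda,p)]f:=\mathrm S[p]\,|f\star h_\lambda|.$$

Feature vectors are compared by

$$\mathrm E_2(\mathrm S[\mathcal P]g-\mathrm S[\mathcal P]f):=\Big(\sum_{p\in\mathcal P}\|\mathrm S[p]g-\mathrm S[p]f\|_2^2\Big)^{1/2}.$$

The next lemma is known from [1, Proposition 2.5] and [2, Proposition 4]. We include a proof for completeness.

**Lemma 2.** *For $f,g\in L^2(\mathbb R^d)$, we have $\mathrm E_2(\mathrm S[\mathcal P]g-\mathrm S[\mathcal P]f)\le\|g-f\|_2$.*

*Proof.* Let $D_n(g,f):=\sum_{|p|<n}\|\mathrm S[p]g-\mathrm S[p]f\|_2^2$, so that $D_0=0$. If $D_n(g,f)\le\|g-f\|_2^2$ for all $f,g$, then $\big||a|-|b|\big|\le|a-b|$ and (3) give

$$D_{n+1}(g,f)=\|(g-f)\star h_{\rm out}\|_2^2+\sum_{\lambda\in\Lambda}D_n\big(|g\star h_\lambda|,|f\star h_\lambda|\big)\le\|g-f\|_2^2.$$

Hence the bound holds for all $n$, and we let $n\to\infty$. □

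We call a bounded map $\tau:\mathbb R^d\to\mathbb R^d$ an *admissible deformation* if

$$|\tau(x)-\tau(x')|\le\tfrac12|x-x'|\qquad\text{for all }x,x'\in\mathbb R^d.\tag{4}$$

By the mean value inequality, a differentiable $\tau$ satisfies (4) if $\mathrm D\tau$ has operator norm at most $1/2$ everywhere. This includes the case of Frobenius norm at most $1/2$, and the case of entries bounded by $1/(2d)$ considered in [2].

## 3. DEFORMATION STABILITY

**Theorem 3** (Deformation stability on $H^1(\mathbb R^d)$). *For every admissible semi-discrete frame, every admissible deformation $\tau$, and every $f\in H^1(\mathbb R^d)\supset H^2(\mathbb R^d)$,*

$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_\tau f-\mathrm S[\mathcal P]f)\le\|\mathrm T_\tau f-f\|_2\le\sqrt{2^d}\,\|\tau\|_\infty\|\nabla f\|_2.$$

*Proof.* By Lemma 2, it suffices to prove the second inequality. Put $\phi_s(x):=x-s\tau(x)$ for $s\in[0,1]$.

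*The deformed Gaussian.* Given $s$ and $y$, the contraction $x\mapsto y+s\tau(x)$ has a fixed point $z$. Then

$$|\phi_s(x)-y|=\big|x-z-s(\tau(x)-\tau(z))\big|\ge\tfrac12|x-z|.\tag{5}$$

Since $\gamma_r$ decreases radially,

$$\int_{\mathbb R^d}\gamma_r(\phi_s(x)-y)\,\mathrm dx\le\int_{\mathbb R^d}\gamma_r\Big(\frac{x-z}2\Big)\,\mathrm dx=2^d.\tag{6}$$

*The smoothed input.* Integrating the derivative of the smooth function $s\mapsto f_r(\phi_s(x))$ gives

$$f_r(x)-\mathrm T_\tau f_r(x)=\int_0^1\!\!\int_{\mathbb R^d}\big(\tau(x)\cdot\nabla f(y)\big)\,\gamma_r(\phi_s(x)-y)\,\mathrm dy\,\mathrm ds.\tag{7}$$

Consequently,

$$\begin{aligned}\|\mathrm T_\tau f_r-f_r\|_2^2&\overset{(a)}\le\|\tau\|_\infty^2\int_{\mathbb R^d}\int_0^1\!\!\int_{\mathbb R^d}|\nabla f(y)|^2\,\gamma_r(\phi_s(x)-y)\,\mathrm dy\,\mathrm ds\,\mathrm dx\\&\overset{(b)}\le2^d\|\tau\|_\infty^2\|\nabla f\|_2^2.\end{aligned}\tag{8}$$

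Here, (a) is the Cauchy–Schwarz inequality for the probability measure $\gamma_r(\phi_s(x)-y)\,\mathrm dy\,\mathrm ds$. For (b), we integrate over $x$ first and use (6).

*The limit.* Choose $r_n\to0$ such that $f_{r_n}\to f$ outside a null set $N$. By (5), the preimage of a ball under $\phi_1$ lies in a ball of twice the radius. Covering $N$ by balls of arbitrarily small total volume shows that $\phi_1^{-1}(N)$ is null. Thus $\mathrm T_\tau f_{r_n}\to\mathrm T_\tau f$ almost everywhere, whichever representative of $f$ is used. Fatou's lemma applied to (8) finishes the proof. □

**Remark 4.** Suppose that the left-hand side of (6) is at most $M(s)$ for all $y$ and $r$. Apply Cauchy–Schwarz to the $y$-integral in (7), and Minkowski's inequality to the $s$-integral. This gives

$$\|\mathrm T_\tau f_r-f_r\|_2\le\|\tau\|_\infty\|\nabla f\|_2\int_0^1\sqrt{M(s)}\,\mathrm ds,\tag{9}$$

without any use of (4). For admissible $\tau$, the factor $\frac12$ in (5) can be replaced by $1-\frac s2$. Hence Theorem 3 even holds with the smaller constant $\int_0^1(1-s/2)^{-d/2}\,\mathrm ds$.

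## 4. WEAK DEFORMATION STABILITY

Theorem 6 of [3] now follows for admissible deformations by the approximation argument given there. Inequality (2), which that argument needs, is a by-product of (6).

**Corollary 5** (Weak deformation stability). *For every $f\in L^2(\mathbb R^d)$ and $\varepsilon>0$, there is a $\delta>0$ such that $\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_\tau f-\mathrm S[\mathcal P]f)<\varepsilon$ for all admissible $\tau$ with $\|\tau\|_\infty<\delta$.*

*Proof.* For $g\in L^2(\mathbb R^d)$, Cauchy–Schwarz and (6) give $\|\mathrm T_\tau g_r\|_2^2\le2^d\|g\|_2^2$. The limit step above turns this into (2). Using (2) for $f-f_r$ and Theorem 3 for $f_r$, we obtain

$$\|\mathrm T_\tau f-f\|_2\le(\sqrt{2^d}+1)\|f-f_r\|_2+\sqrt{2^d}\,\|\tau\|_\infty\|\nabla f_r\|_2.$$

Choose first $r$ and then $\delta$ so that each term is below $\varepsilon/2$, and apply Lemma 2. □

## 5. THE ENTRYWISE CONDITION

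This section is not needed for Theorem 3. It concerns the hypothesis exactly as printed in [3]: $\tau$ is differentiable and

$$|\partial_j\tau_i(x)|\le\tfrac12\qquad\text{for all }i,j,x.\tag{10}$$

For $d\ge2$, this allows $\phi_1$ to collapse an open set. For example, if $\tau(x)=\frac12(x_1-x_2,\,x_2-x_1)$ on a square, then $\phi_1$ maps the square into a line. So (2) fails, and the argument of [3] does not apply. For $d=2$, we define $\mathrm T_\tau f$ through the continuous representative of $f\in H^2(\mathbb R^2)$. It exists because $\hat f\in L^1(\mathbb R^2)$.

**Theorem 6** (Entrywise condition).

1. *If $d\le2$, then (1) holds for all admissible frames, all $f\in H^2(\mathbb R^d)$, and all bounded $\tau$ satisfying (10).*
2. *If $d\ge3$, there is a smooth bounded $\tau$ satisfying (10) for which (1) fails on $C_c^\infty(\mathbb R^d)$, even if $\sqrt{2^d}$ is replaced by any other constant. This happens for every admissible frame with $h_{\rm out}\ge0$ and $h_{\rm out}\ne0$.*

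Frames as in part 2 exist. Take $h_k(x)=c\,e^{2\pi ik\cdot x}\gamma_1(x)$ for $k\in\mathbb Z^d$, with $h_{\rm out}=h_0$. The sum $\sum_k|\hat h_k|^2$ is continuous, periodic, and positive, so Plancherel's theorem gives (3) for small $c>0$.

*Proof of part 1.* For $d=1$, condition (10) implies (4). Let $d=2$.

We use a one-dimensional fact. If a continuous $\psi:\mathbb R\to\mathbb R$ has all difference quotients at least $c>0$, then $\int G\circ\psi\le c^{-1}\int G$ for Borel functions $G\ge0$. Indeed, the preimage of an interval of length $\ell$ is an interval of length at most $\ell/c$.

Fix $s<1$, write $\phi_s=(u,v)$, and put $a=1-s/2$ and $b=s/2$. By (10),

$$\partial_1u,\ \partial_2v\ge a,\qquad|\partial_2u|,\ |\partial_1v|\le b.$$

Hence $u(\xi,x_2)=t$ has a unique solution $\xi=\xi(t,x_2)$. By the mean value theorem, $\xi$ is $(1/a)$-Lipschitz in $t$ and $(b/a)$-Lipschitz in $x_2$. Therefore $w_t(x_2):=v(\xi(t,x_2),x_2)$ has difference quotients at least $a-b^2/a>0$ in $x_2$.

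Note that $\phi_s(x)=(u(x),w_{u(x)}(x_2))$. For Borel $F\ge0$, we apply the one-dimensional fact first in $x_1$ and then in $x_2$:

$$\int_{\mathbb R^2}F(\phi_s(x))\,\mathrm dx\le\frac1a\iint F(t,w_t(x_2))\,\mathrm dx_2\,\mathrm dt\le\frac1{a^2-b^2}\int_{\mathbb R^2}F.$$

Since $a^2-b^2=1-s$, the choice $F=\gamma_r(\cdot-y)$ shows that (9) holds with $M(s)=1/(1-s)$. The resulting constant is

$$\int_0^1(1-s)^{-1/2}\,\mathrm ds=2=\sqrt{2^d}.$$

As $f$ is bounded and continuous, $f_r\to f$ everywhere. Fatou's lemma and Lemma 2 give (1). □

*Proof of part 2.* Let $\theta:\mathbb R\to\mathbb R$ be smooth and bounded, with $|\theta'|\le1$ and $\theta(t)=t$ on $[-1,1]$. Set

$$\tau_i(x):=\theta(x_i)-\tfrac12\big(\theta(x_1)+\theta(x_2)+\theta(x_3)\big)\qquad(i\le3),$$

and $\tau_i:=0$ for $i>3$. Then (10) holds. On $Q:=[-1,1]^d$, the first three coordinates of $\phi_1(x)$ all equal $(x_1+x_2+x_3)/2$. So $\phi_1(Q)$ is a compact subset of the subspace $V:=\{x_1=x_2=x_3\}$, which has codimension two.

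Choose a nonnegative $\eta\in C_c^\infty(V)$ that equals $1$ on $\phi_1(Q)$. Choose a nonnegative $\chi\in C_c^\infty(V^\perp)$ that equals $1$ for $|w|\le1$ and vanishes for $|w|\ge2$. For $v\in V$ and $w\in V^\perp$, define

$$\psi_n(w):=\frac1n\sum_{j=1}^n\chi(2^jw),\qquad f_n(v+w):=\eta(v)\psi_n(w).$$

The gradients of the functions $\chi(2^j\cdot)$ live on annuli with disjoint interiors. Because $\dim V^\perp=2$, each of them has norm $\|\nabla\chi\|_2$. Thus

$$\|\nabla\psi_n\|_2=\|\nabla\chi\|_2/\sqrt n,\qquad\|\psi_n\|_2\le\|\chi\|_2/n.$$

It follows that $f_n\to0$ in $H^1(\mathbb R^d)$, and the right-hand side of (1) tends to zero.

On the other hand, $f_n\ge0$ and $\psi_n(0)=1$ imply $\mathrm T_\tau f_n\ge\mathbf 1_Q$. Keeping only the empty path, and using $h_{\rm out}\ge0$ and (3), we get

$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_\tau f_n-\mathrm S[\mathcal P]f_n)\ge\|\mathbf 1_Q\star h_{\rm out}\|_2-\|f_n\|_2.$$

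The right-hand side has a positive limit. □

## 6. RELATION TO PRIOR WORK

Mallat [1] proved nonexpansiveness and deformation stability for wavelet scattering. The reduction to an estimate on the input alone is the decoupling method of Wiatowski and Bölcskei [2]. The closest work is [3], from which we take the statement, the integration along segments, and the approximation argument of Section 4. Nicola and Trapasso [4, footnote 1] noted that the result extends to $H^1(\mathbb R^d)$ by density. Getter and Trapasso [5, Section 3] recently treated further input classes by decoupling and the Sobolev chain rule.

Our tools are classical. The fixed point behind (5) also appears in [6, footnote 1]. The step from (6) to (8) is a Schur-type estimate, as used for deformed averaging operators in [1, Lemma 2.11]. Inequality (6) is a special case of the volume bound for Lipschitz maps [7], which we do not invoke. What we contribute is the observation that this special case, which is a pointwise comparison of two Gaussians, suffices for (1).

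That an entrywise bound of $1/2$ is too weak for the usual determinant estimate was pointed out in [2, footnote 5]; see also [4, footnote 2]. Our counterexample uses the classical fact that subspaces of codimension two have zero $H^1$-capacity [7]. We are not aware of an earlier statement of Theorem 6.
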